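# Online Allocation from a Forecast of the Offline Frontier: Arbitrary Arrivals and Delayed Confirmation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2024) consolidate parcels online under aggregate delivery constraints and prove a square-root regret bound for i.i.d. requests. We replace their stochastic assumption with a forecast of the *offline frontier*, the best attainable value as a function of the constraint targets. This forecast carries no information about arrival order, and it can be computed from one unlabeled month of orders. Consider $N$ arbitrary requests with bounded consumption, $m$ penalized constraints, and fractional decisions. Suppose that the forecast has error $\Delta$ and that at most $d$ decisions await confirmation at a time. We give an algorithm that knows none of $N$, $\Delta$, and $d$ and has regret $O\big(m(m^2\Delta+d+1)\log(2+N/(1+\Delta+d))\big)$ on every sequence. A policy that uses no feedback, but knows $N$ and $\Delta$, has regret $O(\sqrt{m\Delta N})$. For $2\le\Delta\le N$, we prove a lower bound of $\Omega(\Delta\log(2N/\Delta)+\min\{d,\sqrt{\Delta N}\})$. Thus, for fixed $m$ and in this range, the minimax regret is $\Theta(\Delta\log(2N/\Delta))$ when $d\le\Delta$ and $\Theta(\sqrt{\Delta N})$ when $d\ge\sqrt{\Delta N}$. In between, it is determined up to one logarithmic factor.

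**Keywords:** online optimization • shipment consolidation • forecasts • delayed feedback

## Introduction

Chen et al. (2024) describe how Cainiao merges the parcels of a consumer while holding the on-time delivery (OTD) rates of all parcels above given targets. Their algorithm prices the OTD constraints and updates the prices whenever a decision becomes final. For $N$ i.i.d. requests with average delay $\bar d$, they bound its optimality gap and constraint violation by $O(\sqrt{\bar dN})$.

The i.i.d. assumption is hard to justify in this application. Demand follows daily cycles and promotions, orders are correlated, and a consumer's final set of options depends on earlier decisions. Yet the system also relies on a different kind of regularity. It replays the past 30 days of orders to see how the gain varies with the targets, and managers use the result to plan the next period. The working belief is that this trade-off changes little from month to month.

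We ask whether that belief alone is enough. Call the offline optimum, as a function of the targets, the *frontier*. If this month's frontier is within $\Delta$ of a forecast, and nothing else is known, how close can an online policy come to the offline optimum?

Table 1 gives a hypothetical example. Each of four consumers can be served on time with no gain or late with the gain shown, and at most two may be late. Months A and B both have frontiers within 0.1 of the forecast, and both have optimal gain 1.2. However, the first consumer should be late in A and on time in B. A wrong choice costs 0.1.

**Table 1.** A Forecast and Two Months Consistent with It

| | Gains in arrival order | Best gain with 1, 2, 3, 4 late |
|---|---|---|
| Forecast | 0.4, 0.4, 0.6, 0.6 | 0.6, 1.2, 1.6, 2.0 |
| Month A | 0.5, 0.7, 0.4, 0.4 | 0.7, 1.2, 1.6, 2.0 |
| Month B | 0.5, 0.3, 0.6, 0.6 | 0.6, 1.2, 1.7, 2.0 |

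One decision can therefore cost as much as the entire forecast error. The issue is how often an adversary can repeat this loss while keeping the frontier within $\Delta$. With a fixed number of constraints, the answer is about $\log(N/\Delta)$ times. Our contributions, all for fractional decisions and bounded consumption, are as follows.

- We give a parameter-free algorithm whose regret is nearly linear in the forecast error and in the backlog of unconfirmed decisions, with a polynomial factor in the number of constraints. The guarantee holds sequence by sequence. It therefore covers dependent arrivals, adversarial order, and requests and delays that react to earlier decisions.
- We show that the logarithmic factor on the forecast error is necessary, even with one constraint and no delay. We also determine the value of feedback for a fixed number of constraints: without it, the optimal regret rises to order $\sqrt{\Delta N}$.

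The *Related Literature* section compares these results with earlier work. The *Solution Approach* section gives the model and the algorithm, and the *Results* section states the theorems. Open questions appear in the *Conclusion* section and proofs in the appendices.

## Related Literature

Two lines of research are closest to this paper.

### Online Linear Programming

Agrawal et al. (2014) and Kesselheim et al. (2014) study requests in random order. Balseiro et al. (2020) and Li et al. (2023) analyze dual descent for stationary requests, and Chen et al. (2024) add delayed updates.

For independent but nonidentical requests, Jiang et al. (2020) use a forecast for each period and pay the sum of the Wasserstein errors. Balseiro et al. (2023), Ghuge et al. (2025), Faw et al. (2026), Feng et al. (2026), and Xu et al. (2026) use one historical sample per period. Teng and Wang (2026) learn anonymous prices from samples. These analyses rely on independence. Where their assumptions hold, several have better dependence on $m$ or $N$ than ours.

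### Allocation with Forecasts

Vee et al. (2010) turn a forecast of the requests into a compact static plan. Mahdian et al. (2007) combine frequency estimates with a worst-case guarantee. Lavastida et al. (2021) give predictions for matching and flow problems that are robust to changes in the counts of request types. Golrezaei et al. (2023) use advice about total demand for a single resource, and An et al. (2024) use a predicted dual price.

Our setting differs in two ways. (1) The error compares only the two offline value functions, so the forecast and the actual month need not have a single request in common. (2) Menus are arbitrary, and consumption can have either sign, as OTD constraints require. We know of no earlier regret bound in terms of this error.

Several tools are borrowed. Averaging supporting hyperplanes and integrating by parts is the idea behind the Steiner point, which Bubeck et al. (2020) use to chase convex bodies. Argue et al. (2019) count phases by volume in the same problem. Shrinking and smoothing inside a convex set follows Flaxman et al. (2005). Our logarithmic lower bound adds up losses over scales, as do lower bounds for the multisecretary problem (Bray 2019). The new step is to show that forecast error can cause a large loss only by enlarging a certain region of prices.

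## Solution Approach

We describe the allocation model, the forecast, and the algorithm in turn.

### Allocation Model

Request $i\in\{1,\dots,N\}$ is a finite nonempty menu $S_i$ of columns $(c,a)\in\mathbb R\times\mathbb R^m$, where $c$ is a gain and $a$ is a consumption vector. The constraints are $\sum_i a_i\le0$. In Problem (1) of Chen et al. (2024), a column is a partition of one consumer's parcels together with shipping methods. Its entry for deadline $l$ is the sum of $(\beta_l-r_{i,l,h})n_{i,h}$ over the selected groups $h$.

A decision is a point $(c_i,a_i)\in\operatorname{conv}S_i$. Remark 2 discusses integral decisions. Fix a polytope of prices $D\subset\mathbb R^m$ with nonempty interior. The *value* of the decisions is

$$W=\min_{\mu\in D}\sum_{i=1}^N(c_i-\mu^\top a_i).$$

For $D=\{\mu\ge0:\|\mu\|_1\le\lambda\}$, this is the total gain minus $\lambda$ times the largest violation. We call this set the *standard simplex* when $\lambda=1$. The *regret* is the largest value attainable with hindsight, minus $W$. Our only condition on the requests fixes the units.

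**Assumption 1.** Every column satisfies $|(\mu-\mu')^\top a|\le1$ for all $\mu,\mu'\in D$.

Decisions are *confirmed* at arbitrary later times. A policy may use the forecast, the current index and menu, its random seed, and the menus and decisions confirmed so far. The *backlog* is at most $d$ if, whenever a request arrives, at most $d$ earlier requests are unconfirmed.

As in Chen et al. (2024), computations that are later superseded are omitted from the sequence. They will not affect our algorithm's state. A backlog of $d$ requires a total delay of at least $d(d+1)/2$, so one may always take $d\le\sqrt{2\bar dN}$.

### Frontier Forecast

Define

$$\phi_i(\mu)=\max_{(c,a)\in S_i}(c-\mu^\top a),\qquad \Phi=\sum_{i=1}^N\phi_i .$$

Let $Q(b)$ be the offline optimal value when the constraints are shifted to $\sum_i a_i\le b$. The minimax theorem and conjugate duality give

$$Q(b)=\min_{\mu\in D}\{\Phi(\mu)+\mu^\top b\},\qquad \Phi(\mu)=\sup_b\{Q(b)-\mu^\top b\}\quad(\mu\in D).$$

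The function $Q$ is the frontier. A *forecast* is a convex piecewise linear function $F$ on $D$, with frontier $\hat Q(b)=\min_{\mu\in D}\{F(\mu)+\mu^\top b\}$. For example, $F$ can be the sum of the functions $\phi$ over a *trace* of past requests. By the two formulas above,

$$\sup_b|Q(b)-\hat Q(b)|=\max_{\mu\in D}|\Phi(\mu)-F(\mu)|. \tag{1}$$

We call (1) the *forecast error*. For any pairing of past and current requests, it is at most the sum of the uniform distances between paired functions $\phi$. It can be much smaller, because differences between requests can cancel.

### Online Algorithm

Write $\ell_i(\mu)=c_i-\mu^\top a_i$ for the decision on request $i$. The nonnegative function $\phi_i-\ell_i$ is the opportunity cost of that decision at each price. For a set $A$ of decided requests, let

$$G_A=F-\sum_{k\in A}(\phi_k-\ell_k). \tag{2}$$

The algorithm tries to keep the minimum of this function from falling. All minima of functions are over $D$, and $|C|$ denotes the volume of a set $C$.

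Given a function $G$ of the form (2), a level $\Lambda>0$, and a weight $\gamma\in(0,1)$, we define $\operatorname{Plan}(G,\Lambda,\gamma)$ in three steps.

1. Let $g$ be the convex envelope of $G$ on $D$. The *price region* is $C=\{\mu\in D:g(\mu)\le\min G+\Lambda\}$.
2. Let $Y$ be uniform on $C$, and choose $x\in D$ to minimize $\mathbb E\,g((1-\gamma)x+\gamma Y)$.
3. Answer each request with the expectation of its best column at the random price $(1-\gamma)x+\gamma Y$.

Finding the best column at a given price is the set partitioning subproblem (2) of Chen et al. (2024). Algorithm 1 keeps a plan until the minimum of $G$ has fallen by more than a tolerance $\tau$. It then checks whether the price region has doubled in volume. If not, the tolerance was too small.

**Algorithm 1** (Frontier Tracking)

```
 1: Set G ← F, τ ← 2, γ ← 1/(8m+1)
 2: Compute Plan(G, 4mτ, γ), with region C; set g₀ ← min G
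 3: for i = 1, ..., N do
 4:    Decide request i by the current plan
 5:    for each request k confirmed between requests i and i+1 do
 6:       G ← G − (φ_k − ℓ_k)
 7:       if min G < g₀ − τ then
 8:          Let C′ be the region of Plan(G, 4mτ, γ)
 9:          if |C′| < 2|C| then τ ← 2τ
10:          Compute Plan(G, 4mτ, γ), with region C; set g₀ ← min G
11:       end if
12:    end for
13: end for
```

## Results

Constants hidden by $O(\cdot)$ are universal.

### Regret Guarantees

**Theorem 1.** *Under Assumption 1, on every sequence with forecast error at most $\Delta$ and backlog at most $d$, Algorithm 1 has regret*

$$O\left(m\,(m^2\Delta+d+1)\log\Big(2+\frac{N}{1+\Delta+d}\Big)\right).$$

*If $\Delta\le N$, it computes $O(m\log(2N))$ plans.*

The algorithm uses only $F$ and $D$. The bound therefore holds with the error and the backlog that actually occur, however the sequence was generated.

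**Theorem 2.** *Suppose that Assumption 1 holds and that $N$ and an upper bound $\Delta\in(0,N]$ on the forecast error are known. Then a single plan, which uses no confirmations, has regret at most $13\sqrt{m\Delta N}$.*

### Lower Bounds

**Theorem 3.** *Let $m\ge1$, let $D$ be the standard simplex, and let $N\ge40$, $2\le\Delta\le N$, and $d\ge0$ be given, with $d$ an integer. There is a forecast, computed from a trace of $N$ requests, with the following property. Every randomized policy has expected regret at least*

$$c_0\left(\Delta\log\frac{2N}{\Delta}+\min\{d,\sqrt{\Delta N}\}\right)$$

*on some sequence that satisfies Assumption 1 and has forecast error at most $\Delta$ and backlog at most $d$. Here $c_0>0$ is universal. For $d=0$, the bound holds even if the policy is also told the offline optimal value and an optimal dual price.*

Taking $\Delta=N$ in the last statement shows that the optimal value and an optimal price alone cannot ensure sublinear regret. Combining the three theorems gives the minimax rates.

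**Corollary 1.** *In the setting of Theorem 3, with $m$ fixed, the minimax regret over all forecasts is*

$$\Theta\big(\Delta\log(2N/\Delta)\big)\ \text{ if } d\le\Delta,\qquad \Theta\big(\sqrt{\Delta N}\big)\ \text{ if } d\ge\sqrt{\Delta N}.$$

*For intermediate $d$, it lies between constant multiples of $\Delta\log(2N/\Delta)+d$ and $(\Delta+d)\log(2N/\Delta)$.*

Some dependence on $m$ is unavoidable, as Section B.4 shows.

### Consequences for Planning

The next result bounds the gain and each constraint separately. It needs neither a penalty weight nor a strictly feasible solution.

**Corollary 2.** *Suppose that a trace and the current sequence each have $N$ requests, with columns in $[-1,1]^{m+1}$. Suppose also that every fractional solution of either one is matched by a fractional solution of the other whose total gain is at most $\Delta$ lower and whose total consumption is at most $\Delta$ higher in each coordinate. Let $(\hat c,\hat a)$ be the total of any fractional solution of the trace. With backlog at most $d$, an online policy achieves*

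$$\sum_i c_i\ge\hat c-L,\qquad \sum_i a_i\le\hat a+L\mathbf 1,$$

*where $L$ has the order of the bound in Theorem 1.*

Chen et al. (2024) suggest setting targets slightly above the desired OTD rates. Corollary 2 gives a sufficient margin. If last month's solution has slack $L$ in every constraint, the fractional online solution meets every constraint.

**Remark 1 (Random arrivals).** If $F$ comes from a trace with $\mathbb EF=\mathbb E\Phi$, then

$$\mathbb E\|\Phi-F\|_\infty\le\mathbb E\|\Phi-\mathbb E\Phi\|_\infty+\mathbb E\|F-\mathbb EF\|_\infty .$$

So Theorem 1 applies to any arrival process whose frontier concentrates. For example, suppose that $|\phi_i|\le1$ on $D$ and that each month consists of $N$ requests in independent groups of fixed sizes at most $s$. Each $\phi_i$ is 1-Lipschitz in the norm with unit ball $D-D$, and $D$ has an $\epsilon$-net of size $(3/\epsilon)^m$ in this norm for $\epsilon\le1$. The entropy integral of Dudley (1967) then bounds the expected error by $O(\sqrt{msN})$. The policy need not know the groups, and the order may be chosen after all requests are realized.

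**Remark 2 (Integral decisions).** One can draw a fresh price for each request and execute its best column, while still updating $G$ with the mean decision. Suppose that $D=\{\mu\ge0:\|\mu\|_1\le\lambda\}$, that columns lie in $[-1,1]^{m+1}$, and that a draw does not affect whether its own decision becomes final. The rounding errors are then martingale differences. By Hoeffding's lemma, rounding lowers the expected value by at most $\lambda\sqrt{2N\ln(m+1)}$.

## Conclusion

With a fixed number of constraints, fractional online allocation is almost as good as offline allocation whenever the offline frontier can be forecast and the backlog is small. The cost is the forecast error times a logarithm, and this is optimal. No model of the arrival process is needed.

Three questions remain. First, the dependence on $m$ lies between logarithmic and cubic, and we make no claim of polynomial running time when $m$ grows. Second, we do not know whether the logarithm on the backlog is necessary. Third, our benchmark, like that of Chen et al. (2024), is built from the final menus. It does not measure what a clairvoyant planner could gain by changing how long parcels wait.

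## Appendix A. Proofs of the Upper Bounds

We first reduce regret to the fall in the minimum of (2). We then bound the fall under one plan, and show that a large fall forces the price region to grow. Throughout, $\Delta$ is any upper bound on the forecast error.

### A.1. Problem Reformulation

**Proposition A.1.** *Suppose that each decision is an average of columns that are best at prices in $D$. Then:*

(a) *$0\le\phi_k-\ell_k\le2$ on $D$.*

(b) *For each set $A$ of requests, the convex function $J_A=\sum_{k\notin A}\phi_k+\sum_{k\in A}\ell_k$ satisfies $|G_A-J_A|\le\Delta$. Moreover, $\max G_A-\min G_A\le N+2\Delta$.*

(c) *The regret is at most $2\Delta+\min F-\min G_{\{1,\dots,N\}}$.*

**Proof.** By Assumption 1, the function $\mu\mapsto c-\mu^\top a$ of any column varies by at most 1 on $D$. A column that is best at one price is therefore within 2 of the best at every price. Averaging proves (a).

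For (b), note that $G_A-J_A=F-\Phi$ and that each of the $N$ terms of $J_A$ varies by at most 1.

For (c), we have $W=\min J_{\{1,\dots,N\}}\ge\min G_{\{1,\dots,N\}}-\Delta$, while $Q(0)=\min\Phi\le\min F+\Delta$. □

### A.2. A Single Plan

Fix $\operatorname{Plan}(G_A,\Lambda,\gamma)$, with envelope $g$, region $C$, and random price $\mu=(1-\gamma)x+\gamma Y\in D$. The function $G_A$ is continuous and piecewise linear on a polytope. Hence $g$ is convex and piecewise linear, $\min g=\min G_A$, and $C$ is a polytope with nonempty interior.

For a continuous piecewise linear function $f$ on $D$, define its *mean tangent* by

$$(\sigma f)(y)=\mathbb E\big[f(\mu)+\nabla f(\mu)^\top(y-\mu)\big],\qquad y\in D .$$

The gradient exists almost surely because $\mu$ has a density. The operator $\sigma$ is linear, fixes affine functions, and satisfies $\sigma f\le f$ for convex $f$. A request decided by this plan has $\ell_k=\sigma\phi_k$. Finally, put

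$$V(y)=\frac{|\operatorname{conv}(C\cup\{y\})|}{|C|}.$$

**Proposition A.2.** *We have $\mathbb E\mu\in C$. For every $y\in D$,*

$$(\sigma g)(y)\ge\min g-\frac{\gamma\Lambda}{1-\gamma}.$$

**Proof.** Let $x^*$ minimize $g$. Jensen's inequality, the choice of $x$, and convexity give

$$g(\mathbb E\mu)\le\mathbb Eg(\mu)\le\mathbb Eg((1-\gamma)x^*+\gamma Y)\le\min g+\gamma\Lambda .$$

Thus $\mathbb E\mu\in C$.

The optimality of $x$ implies $\mathbb E[\nabla g(\mu)^\top(y-x)]\ge0$. Differentiation under the expectation is valid here because $g$ is Lipschitz and almost surely differentiable at $\mu$. Also,

$$y-\mu=(y-x)-\frac{\gamma}{1-\gamma}(Y-\mu),\qquad \nabla g(\mu)^\top(Y-\mu)\le g(Y)-g(\mu)\le\Lambda .$$

Substituting these facts and $g(\mu)\ge\min g$ into the definition of $\sigma g$ proves the claim. □

**Proposition A.3.** *If $f$ is continuous and piecewise linear with $|f|\le\Delta$ on $D$, then for every $y\in D$,*

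$$|(\sigma f)(y)|\le\Delta\Big(2m+1+\frac{2m}{\gamma}V(y)\Big).$$

**Proof.** Let $\bar z=\mathbb EY$ and $\bar\mu=\mathbb E\mu$. Both lie in $C$. Define

$$\tilde f(z)=f((1-\gamma)x+\gamma z),\qquad w=\bar z+\frac{y-\bar\mu}{\gamma}.$$

Then $y-\mu=\gamma(w-Y)$. With $n(z)$ denoting the outer unit normal of $C$, the divergence theorem gives

$$|C|\,(\sigma f)(y)=\int_C\big(\tilde f+\nabla\tilde f^\top(w-z)\big)=(m+1)\int_C\tilde f+\int_{\partial C}\tilde f\;n^\top(w-z). \tag{A.1}$$

The formula for the volume of a pyramid yields two identities:

$$\int_{\partial C}n^\top(z-p)=m|C|\quad(p\in C),\qquad \int_{\partial C}\big(n^\top(y-z)\big)^+=m|C|\,(V(y)-1). \tag{A.2}$$

In the first, the integrand is nonnegative. The second sums the pyramids with apex $y$ over the facets visible from $y$.

Because $\int_{\partial C}n=0$, we obtain

$$\int_{\partial C}|n^\top(y-\bar\mu)|=2\int_{\partial C}\big(n^\top(y-\bar\mu)\big)^+\le2\int_{\partial C}\Big[\big(n^\top(y-z)\big)^++n^\top(z-\bar\mu)\Big]=2m|C|V(y).$$

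Applying (A.2) with $p=\bar z$ now gives

$$\int_{\partial C}|n^\top(w-z)|\le m|C|+\frac{2m}{\gamma}|C|V(y).$$

The result follows from (A.1) and $|\tilde f|\le\Delta$. □

**Proposition A.4.** *Let $B$ be any set of requests, disjoint from $A$, that are decided by this plan. For every $y\in D$,*

$$G_{A\cup B}(y)\ge\min G_A-\frac{\gamma\Lambda}{1-\gamma}-\Delta\Big(2m+2+\frac{2m}{\gamma}V(y)\Big).$$

**Proof.** Every function $\phi_k-\sigma\phi_k$ is nonnegative, and $\sigma$ fixes each $\ell_k$. Therefore

$$\sum_{k\in B}(\phi_k-\sigma\phi_k)\le\sum_{k\notin A}(\phi_k-\sigma\phi_k)=J_A-\sigma J_A .$$

It follows that

$$G_{A\cup B}\ge G_A-J_A+\sigma J_A\ge-\Delta+\sigma g+\sigma(J_A-g).$$

The function $J_A-\Delta$ is a convex minorant of $G_A$, so $J_A-\Delta\le g\le G_A\le J_A+\Delta$. Hence $|J_A-g|\le\Delta$. Apply Proposition A.2 to $g$ and Proposition A.3 to $J_A-g$. □

The bound does not depend on the size of $B$. The forecast error is paid once per plan, however many requests the plan decides.

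### A.3. Growth of the Price Region

A *phase* of Algorithm 1 is the period during which one plan is in force. For the analysis, let the algorithm process all remaining confirmations after request $N$, so that it ends with $G=G_{\{1,\dots,N\}}$. By Proposition A.1(a), a phase with tolerance $\tau$ lowers $\min G$ by at most $\tau+2\le2\tau$.

**Proposition A.5.** *If a phase with $\tau\ge\tau^*:=152m^2\Delta+4d$ is ended by the test in Line 7, then $|C'|\ge2|C|$.*

**Proof.** Let $G$ and $G'$ be the states at the start and the end of the phase, with envelopes $g$ and $g'$. Let $y$ minimize $G'$, and put $\delta=\min G-G'(y)\in(\tau,2\tau]$.

Just after any decision, at most $d+1$ requests are unconfirmed. A new plan is computed only after at least one further confirmation. Thus at most $d$ of the requests confirmed in this phase were decided by earlier plans. Together they lower $G$ by at most $2d$ at each price.

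Apply Proposition A.4 to the other requests confirmed in the phase, with $\Lambda=4m\tau$ and $\gamma=1/(8m+1)$. This gives

$$\delta\le\frac\tau2+\Delta\big(2m+2+2m(8m+1)V(y)\big)+2d .$$

If $V(y)<4$, the right side is at most $\tau/2+76m^2\Delta+2d\le\tau$, which is a contradiction. Hence $V(y)\ge4$.

Since $G'\le G$, we have $g'\le g\le g'(y)+\delta+\Lambda$ on $C$. By convexity, $g'\le g'(y)+\delta+\Lambda$ on all of $\operatorname{conv}(C\cup\{y\})$. Shrinking this hull toward $y$ by the factor $\Lambda/(\Lambda+\delta)$ therefore gives a subset of $C'$. Because $m\delta/\Lambda\le1/2$,

$$|C'|\ge(1+\delta/\Lambda)^{-m}V(y)\,|C|\ge4e^{-1/2}|C|>2|C|. \qquad\square$$

### A.4. Regret Bounds

**Proof of Theorem 1.** Put $U=N+2\Delta$. By Proposition A.1(b), every envelope satisfies $g\le\min g+U$. Shrinking $D$ toward a minimizer of $g$ shows that a region with tolerance $\tau$ has volume at least $\min\{1,\tau/U\}^m|D|$.

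Consider the phases that use a given tolerance $\tau$. After each one except the last, the region at least doubles in volume, and all regions lie in $D$. So there are at most $1+m\log_2^+(U/\tau)$ such phases, where $\log_2^+=\max\{\log_2,0\}$.

By Proposition A.5, the tolerance never exceeds $T=2+2\tau^*$. Let $\tau_1>T/2$ be the largest power of two that is at most $T$. The total fall in $\min G$ is at most

$$\sum_{j\ge0}2\tau_12^{-j}\Big(1+mj+m\log_2^+\frac U{\tau_1}\Big)\le4T\Big(1+m+m\log_2^+\frac{2U}{T}\Big).$$

Here $T=2+304m^2\Delta+8d$, so $2U/T\le1+N/(1+\Delta+d)$. Proposition A.1(c) gives the regret bound.

To count plans, consider a phase after which $\tau$ doubles. Its fall is at most $2\tau\le\Lambda$, so the new region, at level $2\Lambda$, contains the old one. Volume therefore never decreases, and it doubles at most $m\log_2^+U$ times in all. A phase can end in Line 7 only if $\tau<2N$, because the total fall is at most $2N$. Thus $\tau$ doubles at most $\log_2(2N)$ times. When $\Delta\le N$, the number of plans is $O(m\log(2N))$. □

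**Proof of Theorem 2.** Use $\operatorname{Plan}(F,3N,\gamma)$ with $\gamma=\frac12\min\{1,\sqrt{m\Delta/N}\}$. If $m\Delta>N$, Proposition A.1(a) bounds the regret by $2N\le2\sqrt{m\Delta N}$.

Suppose that $m\Delta\le N$. Proposition A.1(b) gives $C=D$, so $V\equiv1$. By Propositions A.1(c) and A.4 with $A=\emptyset$, the regret is at most

$$6\gamma N+(2m+4)\Delta+\frac{2m\Delta}{\gamma}\le(3+6+4)\sqrt{m\Delta N}. \qquad\square$$

**Proof of Corollary 2.** In both sequences, replace each column $(c,a)$ by a column with gain zero and consumption

$$\tfrac14\big(\hat c/N-c,\ a-\hat a/N\big)\in[-\tfrac12,\tfrac12]^{m+1}.$$

Let $D$ be the standard simplex in $\mathbb R^{m+1}$, and let $F$ be the forecast from the transformed trace. Assumption 1 holds. The chosen solution of the trace has transformed total zero, so $F\ge0$. The matching hypothesis gives $|\Phi-F|\le\Delta/4$, and hence $Q(0)\ge-\Delta/4$. The value of the online decisions is

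$$W=-\tfrac14\max\Big\{0,\ \hat c-\sum_ic_i,\ \max_j\Big(\sum_ia_{ij}-\hat a_j\Big)\Big\}.$$

Theorem 1 in dimension $m+1$ completes the proof. □

## Appendix B. Proofs of the Lower Bounds

For each term in Theorem 3, we give a trace and a distribution over admissible sequences on which every policy has large expected regret. Choosing the trace for the larger term proves the theorem. We use one constraint and $D=[0,1]$. Other coordinates are set to zero, and sequences are padded to length $N$ with requests whose only column is zero.

### B.1. Requests with Two Options

A request of *worth* $v$ has the menu $\{(0,-\frac12),(v,\frac12)\}$. Choosing the second column is called accepting it, and the constraint allows half of these requests to be accepted. Such a request has

$$\phi(\mu)=\mu/2+(v-\mu)^+ .$$

Consider $n'$ such requests with accepted fractions $z_i$, and let $I=\sum_i(z_i-\frac12)$ be the imbalance. Then

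$$W=\sum_iv_iz_i-I^+=\sum_i(v_i-\tfrac12)z_i+\frac{n'}4-\frac{|I|}2 .$$

In Sections B.2 and B.3, every sequence has a solution with $I=0$ that accepts all worths above $\frac12$ and rejects all worths below $\frac12$. This solution is optimal, the price $\frac12$ is dual optimal, and

$$\text{Regret}=\sum_i|v_i-\tfrac12|\,e_i+\frac{|I|}2. \tag{B.1}$$

Here the *mistake* $e_i$ equals $1-z_i$ if $v_i>\frac12$, equals $z_i$ if $v_i<\frac12$, and is zero otherwise.

### B.2. The Cost of Forecast Error

**Proposition B.1.** *Under the conditions of Theorem 3, expected regret $\Omega(\Delta\log(2N/\Delta))$ is unavoidable with immediate confirmation, even if the optimal value and an optimal price are known.*

**Proof.** Set

$$\delta=\lfloor\min\{\Delta/2,N/40\}\rfloor,\qquad K=\Big\lfloor\log_8\frac N{5\delta}\Big\rfloor,\qquad w_k=8^{-k},\qquad s_k=\delta8^k .$$

Then $\delta\ge\Delta/80$, $K\ge1$, and $K=\Omega(\log(2N/\Delta))$.

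For each $k=1,\dots,K$, the trace has $2s_k$ requests of worth $\frac12+w_k$ and $2s_k$ of worth $\frac12-w_k$. This uses $4\sum_ks_k\le5\delta8^K\le N$ requests.

The actual sequence has stages $k=K,K-1,\dots,1$, in that order, with independent uniform signs $\xi_k$. Stage $k$ begins with $s_k$ requests of worth $\frac12$. These are followed by $s_k$ requests of worth $\frac12+2\xi_kw_k$ and $2s_k$ of worth $\frac12-\xi_kw_k$.

An optimal solution accepts $y_k^*$ of the requests of worth $\frac12$ in stage $k$, where $y_k^*=s_k$ if $\xi_k=1$ and $y_k^*=0$ otherwise. Each stage contributes $2\delta$ to $\sum_i(v_i-\frac12)^+$. So the optimal value does not depend on the signs, and neither does the optimal price $\frac12$.

*Forecast error.* Stage $k$ contributes to $\Phi-F$ a tent of height $\delta$ and slopes $\pm s_k$, supported between $\frac12$ and $\frac12+2\xi_kw_k$. At distance $u$ from $\frac12$, only stages with $w_k>u/2$ contribute. The largest such index $k_0$ contributes at most $\delta$. Index $k_0-j$ contributes at most $s_{k_0-j}u\le2\delta8^{-j}$. Hence $|\Phi-F|\le2\delta\le\Delta$.

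*Regret.* Let $y_k$ be the amount that the policy accepts from the first $s_k$ requests of stage $k$. Let $E_k$ be the sum of its mistakes in that stage, and let $I_k$ be the imbalance before the stage. Stage $j$ changes the imbalance by $y_j-y_j^*$ plus a term of absolute value at most $E_j$. Since $\sum_{j<k}s_j\le s_k/7$,

$$|I_k+y_k-y_k^*|\le|I|+\sum_{j\le k}E_j+\frac{s_k}7 .$$

The quantity $I_k+y_k$ is independent of $\xi_k$, so the left side has expectation at least $s_k/2$. Multiply by $w_k$ and sum over $k$. Using $\sum_kw_k\le\frac17$ and $\sum_{k\ge j}w_k\le\frac87w_j$, we get

$$\frac5{14}\delta K\le\frac17\,\mathbb E|I|+\frac87\sum_jw_j\,\mathbb EE_j\le\frac87\,\mathbb E[\text{Regret}].$$

The last step is (B.1). Thus the expected regret is at least $5\delta K/16$. □

### B.3. The Cost of the Backlog

**Proposition B.2.** *Under the conditions of Theorem 3, expected regret $\Omega(\min\{d,\sqrt{\Delta N}\})$ is unavoidable.*

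**Proof.** Assume $d\ge1$, and set

$$n=\lfloor N/2\rfloor,\qquad k=\lfloor\min\{d,\sqrt{\Delta n},n/2\}\rfloor,\qquad w=k/n\le\tfrac12 .$$

Then $k\ge1$ and $k=\Omega(\min\{d,\sqrt{\Delta N}\})$. The trace consists of $n$ pairs with worths $\frac12\pm w$.

Draw one uniform sign $\xi$. The actual sequence has $n$ rounds of two requests. Until $k$ rounds have been *hidden*, each round is hidden with probability $w$, using an independent coin.

- A hidden round has worths $\frac12+\xi w$ and $\frac12$, in that order. Its first request is confirmed only after the horizon.
- Any other round has worths $\frac12+w$ and $\frac12-w$ in a fresh uniformly random order.

All other requests are confirmed immediately, so the backlog is at most $k\le d$. Each hidden round changes one worth of the trace by $w$. The forecast error is therefore at most $kw\le\Delta$.

Fix all randomness except $\xi$, including the policy's seed. By induction, the confirmed requests and the decisions on them do not depend on $\xi$. Let $z_r^\pm$ be the fraction that the policy would accept of the first request in round $r$ if its worth were $\frac12\pm w$, and put $\kappa_r=z_r^+-z_r^-\le1$. Let $\alpha_r$ indicate that fewer than $k$ earlier rounds were hidden. Both $\kappa_r$ and $\alpha_r$ are determined before round $r$.

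Given the past, round $r$ is not hidden with probability at least $\frac12$. In that case, the mean mistake on its first request is $(1-\kappa_r)/2$. So the first term of (B.1) has expectation at least

$$\frac w4\sum_r\mathbb E[\alpha_r(1-\kappa_r)].$$

Let $I^{(+)}$ and $I^{(-)}$ be the final imbalances under the two values of $\xi$. Their difference is the sum of $\kappa_r$ over the hidden rounds. Hence

$$\frac12\mathbb E|I|=\frac14\mathbb E\big[|I^{(+)}|+|I^{(-)}|\big]\ge\frac14\mathbb E\big[I^{(+)}-I^{(-)}\big]=\frac w4\sum_r\mathbb E[\alpha_r\kappa_r].$$

Adding the two bounds, the expected regret is at least $\frac w4\sum_r\mathbb E\alpha_r$. This equals $\frac14\mathbb E\min\{k,X\}$, where $X$ is binomial with parameters $n$ and $k/n$. Finally,

$$\mathbb E\min\{k,X\}=k-\tfrac12\mathbb E|X-k|\ge k-\tfrac12\sqrt k\ge k/2 .$$

The expected regret is at least $k/8$. □

Propositions B.1 and B.2 together prove Theorem 3.

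### B.4. The Number of Constraints

The halving construction for online load balancing (Azar et al. 1995) shows that Theorem 1 cannot be made independent of $m$. Let the $m=2^n$ constraints be the leaves of a complete binary tree. Let $D$ be the standard simplex, let $F=0$, and let $\Delta$ be a positive integer.

Follow a uniformly random path from the root. At each of its $n$ internal nodes, present $\Delta$ requests with zero gain. Each must consume one unit of every leaf under the left child or one unit of every leaf under the right child. Thus $N=n\Delta$.

The subtrees that branch off the path are disjoint. Choosing them shows that $-\Delta\le\Phi\le0$, so the forecast error is at most $\Delta$ and $Q(0)\ge-\Delta$. Any online policy places expected load $N/2$ on the final leaf. Its expected regret is therefore at least $\Delta(\frac12\log_2m-1)$, whereas $\log(N/\Delta)=\log\log_2m$.

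## References

Agrawal S, Wang Z, Ye Y (2014) A dynamic near-optimal algorithm for online linear programming. *Oper. Res.* 62(4):876–890.

An L, Li AA, Moseley B, Visotsky G (2024) Best of many in both worlds: Online resource allocation with predictions under unknown arrival model. arXiv:2402.13530.

Argue CJ, Bubeck S, Cohen MB, Gupta A, Lee YT (2019) A nearly-linear bound for chasing nested convex bodies. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Azar Y, Naor J, Rom R (1995) The competitiveness of on-line assignments. *J. Algorithms* 18(2):221–237.

Balseiro S, Kumar R, Mirrokni V, Sivan B, Wang D (2023) Robust budget pacing with a single sample. *Proc. 40th Internat. Conf. Machine Learning*.

Balseiro S, Lu H, Mirrokni V (2020) Dual mirror descent for online allocation problems. *Proc. 37th Internat. Conf. Machine Learning*, 613–628.

Bray RL (2019) Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

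Bubeck S, Klartag B, Lee YT, Li Y, Sellke M (2020) Chasing nested convex bodies nearly optimally. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Chen Y, Yuan B, Zhou Y, Chen Y, Hu H (2024) Smart parcel consolidation at Cainiao. *INFORMS J. Appl. Analytics* 54(5):417–430.

Dudley RM (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Anal.* 1(3):290–330.

Faw M, Singla S, Wang Y (2026) Online allocation using few samples. arXiv:2609.17343.

Feng Y, Jiang J, Wang Y (2026) Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.

Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Ghuge R, Singla S, Wang Y (2025) Single-sample and robust online resource allocation. arXiv:2505.02963.

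Golrezaei N, Jaillet P, Zhou Z (2023) Online resource allocation with convex-set machine-learned advice. arXiv:2306.12282.

Jiang J, Li X, Zhang J (2020) Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.

Kesselheim T, Tönnis A, Radke K, Vöcking B (2014) Primal beats dual on online packing LPs in the random-order model. *Proc. 46th ACM Sympos. Theory Comput.*, 303–312.

Lavastida T, Moseley B, Ravi R, Xu C (2021) Learnable and instance-robust predictions for online matching, flows and load balancing. *Proc. Eur. Sympos. Algorithms*.

Li X, Sun C, Ye Y (2023) Simple and fast algorithm for binary integer and online linear programming. *Math. Programming* 200(2):831–875.

Mahdian M, Nazerzadeh H, Saberi A (2007) Allocating online advertisement space with unreliable estimates. *Proc. ACM Conf. Electronic Commerce*.

Teng Y, Wang Y (2026) Learning anonymous pricing for online resource allocation. arXiv:2606.26651.

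Vee E, Vassilvitskii S, Shanmugasundaram J (2010) Optimal online assignment with forecasts. *Proc. ACM Conf. Electronic Commerce*.

Xu H, Shen O, Glynn P, Ye Y, Jaillet P (2026) A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
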